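# When the Lowest Reading Is Ignored: The Complexity of Exact Certification for Window Order-Statistic Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** One faulty reading can set the minimum of every window that contains it, so it is natural to compare sensor series through the second smallest value or the median of each window instead. For window minima, Shen showed how to decide in polynomial time whether one candidate is closer than another under every completion of an incomplete query. We ask what this guarantee costs for other order statistics. For the $r$-th smallest value we give an exact dynamic programme that runs in $n^{O(r\log(\mu+1))}$ time, where $n$ is the length of the series and $\mu$ is the largest number of missing slots in a window. The logarithm is necessary. Under the Exponential Time Hypothesis, for every fixed $r\ge2$, no algorithm runs in $n^{o(\log n)}$ time, or in $f(\tau)\,n^{o(\log\tau)}$ time at band width $\tau$. Under that hypothesis, certification for the second smallest value is therefore neither polynomial nor coNP-complete. For the median, and for every other fixed rational quantile in $(0,1)$, it is coNP-complete even on binary series.

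**Index Terms:** similarity search, missing values, order statistics, certified retrieval, quasi-polynomial time

## I. Introduction

A loop detector that reports one spurious low speed makes a free-flowing afternoon look congested. If days are compared through their window minima, that reading affects every time span around it. The usual remedy is to discard the lowest few readings of each span and use the next one, or to use the median. The same detector also leaves gaps, and an operator would like to know whether the retrieved day depends on how they are filled.

Shen [1] settles the second question for window minima. The worst-case ranking gap of two candidates over a box of completions is computed by a programme that cuts the series at its lowest value. The finite reduction behind that programme holds for every order statistic, as noted in [1], but the cut does not. This paper asks whether exact certification survives the remedy. There are three different answers, shown in Table I.

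**Table I. Deciding whether a pair is stable at the full band**

| Window statistic | Complexity | Source |
|---|---|---|
| minimum | polynomial | [1] |
| $r$-th smallest, fixed $r\ge2$ | $n^{\Theta(\log n)}$, lower bound under ETH | Theorems 8 and 12 |
| median or another fixed rational quantile | coNP-complete | Theorem 13 |

The middle row has a simple intuition. A window stops responding to higher values once it holds $r$ low readings. Each further range of values that carries information along the series therefore needs shorter windows than the range below it, and only logarithmically many ranges can be stacked. Our contributions are the following.

- **An exact quasi-polynomial programme.** We replace the cut at the minimum by a moving cut that is described by $O(r\log(\mu+1))$ readings. This gives the worst-case gap in $n^{O(r\log(\mu+1))}$ time.
- **A matching lower bound.** We show that two candidates that are almost translates of each other can test a global condition at each of logarithmically many scales. The exponent is thus optimal up to a constant for every fixed $r\ge2$, assuming the Exponential Time Hypothesis (ETH).
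- **Hardness for quantiles.** We prove coNP-completeness for every fixed rational quantile in $(0,1)$, with binary data and the same interval for all missing slots.

## II. Related Work

**Certified retrieval and certain predictions.** The box model, the worst-case gap and the reduction to critical values are due to Shen [1]. For higher ranks that reduction leaves an exponential search, or a left-to-right scan that is exponential in the band width. We know of no better algorithm and no lower bound for these distances. Certain predictions for nearest-neighbour classifiers [2], [3] place the uncertainty in the training data and do not involve overlapping windows.

**Threshold decomposition.** Order statistics can be processed one threshold at a time, which is the basis of the theory of median filters [4]. Proposition 4 is this identity applied to the ranking gap.

**Logarithmic cuts.** Dahlhaus and Warmuth [5] recognise growing context-sensitive languages in polynomial time by dividing derivations along cuts of logarithmic length. Section IV adapts that idea. Each symbol on our cuts carries a position and a value, which makes the number of cuts quasi-polynomial. Kisfaludi-Bak [6] proves matching $n^{\Theta(\log n)}$ bounds for independent sets of disks in the hyperbolic plane, and the stacking of geometrically finer scales in Section V is in the same spirit.

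**Empty boxes.** The encoding of cliques in Lemma 10 is that of Giannopoulos, Knauer, Wahlström and Werner [7], written as clauses. The new part of the lower bound is its realisation by two series and a box, with every window counted at the same weight.

## III. Problem and Guarantees

This section defines the distances and rewrites the ranking gap in terms of level sets. Table II lists the recurring symbols.

**Table II. Main notation**

| Symbol | Meaning |
|---|---|
| $\mathcal Q$, $\mathcal W_\tau$ | box of completions and set of windows |
| $\rho(W)$, $q_x(W)$ | rank used in window $W$ and the resulting statistic |
| $F$, $\Gamma$ | ranking gap and its maximum over $\mathcal Q$ |
| $X_s$, $A_s$, $B_s$ | slots where $x$, $a$, $b$ are at most $s$ |
| $w_s(W)$, $E_s(X)$ | weight of a window and total weight of the alive windows |
| $\mu$ | largest number of missing slots in a window |

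### A. Setting

**Definition 1 (Uncertain query).** A query is a box $\mathcal Q=\prod_{t=1}^n[\ell_t,u_t]$, and its points are called completions. Slot $t$ is observed if $\ell_t=u_t$ and missing otherwise. Candidates are vectors $a,b\in\mathbb R^n$.

Inputs are integers. We assume $n\ge2$ and that some slot is missing.

### B. Distance family

**Definition 2 (Window order-statistic distance).** For $0\le\tau\le n-1$ let $\mathcal W_\tau$ consist of the intervals of at most $\tau+1$ slots, called windows. Given ranks $1\le\rho(W)\le|W|$, let $q_x(W)$ be the $\rho(W)$-th smallest entry of $x$ on $W$, counted with multiplicity, and put

$$d(x,a)=\sum_{W\in\mathcal W_\tau}|q_x(W)-q_a(W)|.$$

The *rank-$r$ distance* has $\rho(W)=\min\{r,|W|\}$. The *$\pi$-quantile distance* has $\rho(W)=\lceil\pi|W|\rceil$.

Rank 1 is the distance of [1] without its normalising factor, and $\pi=1/2$ gives the lower median. The full band is $\tau=n-1$. Negating all values turns results on the $r$-th smallest entry into results on the $r$-th largest.

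### C. Guarantees

**Definition 3 (Stability [1]).** Let $F(x)=d(x,a)-d(x,b)$ and $\Gamma=\max_{x\in\mathcal Q}F(x)$. The pair $(a,b)$ is stable if $\Gamma<0$.

The candidate sets and label certificates of [1] use only these pairwise verdicts, so an algorithm for $\Gamma$ provides them as well.

Write $X_s=\{t:x_t\le s\}$, and define $A_s$ and $B_s$ from $a$ and $b$ in the same way. A window $W$ is *alive* for a set $X$ if $|X\cap W|<\rho(W)$. Thus $q_x(W)>s$ exactly when $W$ is alive for $X_s$. Put

$$w_s(W)=\mathbf 1[q_a(W)\le s]-\mathbf 1[q_b(W)\le s],\qquad E_s(X)=\sum_{W\text{ alive for }X}w_s(W).$$

**Proposition 4 (Threshold form).** *For every $x$,*

$$F(x)=\sum_W\bigl(q_a(W)-q_b(W)\bigr)+2\int_{-\infty}^{\infty}E_s(X_s)\,ds. \tag{1}$$

*Proof.* The function $v\mapsto|v-q_a(W)|-|v-q_b(W)|$ equals $q_a(W)-q_b(W)$ for small $v$ and has derivative $2w_v(W)$ almost everywhere. Integrate up to $v=q_x(W)$ and sum over the windows. ∎

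## IV. Exact Certification

In this section all ranks satisfy $\rho(W)\le r$. One low reading no longer separates the series. A stretch with $r$ low readings does, but the two sides then share that stretch.

**Example.** Take $r=2$, the full band and $x=(u,0,y,0,v)$ with $u,y,v\ge0$. No window statistic depends on both $u$ and $v$. However, the first three slots give $\min\{u,y\}$ and the last three give $\min\{y,v\}$, so the sides are independent only after $y$ is fixed. If $y$ is replaced by a long run of missing slots, we cannot afford to guess all of them. We instead guess the lowest two, which leaves four low readings, and keep only half of the shared stretch.

### A. Finite reduction

Let $s_1<\dots<s_m$ be the distinct numbers among the $\ell_t,u_t,a_t,b_t$, so that $m\le4n$. A *grid completion* uses only these critical values.

**Lemma 5 (Finite reduction [1]).** *For any ranks, some grid completion maximises $F$.*

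*Proof.* The hyperplanes $x_t=x_{t'}$ and $x_t=s_i$ cut $\mathcal Q$ into polytopes on which $F$ is affine. At a vertex of such a polytope, every coordinate is tied by a chain of equalities to a critical value. ∎

We reveal a grid completion one slot at a time. There are $T=mn$ *steps*, and step $\theta=(i-1)n+t$ stands for the pair $(s_i,t)$. Slot $t$ enters at the step $(x_t,t)$.

A transition from a set $Y$ to a set $Y^+$ is *legal on an interval $I$* at step $(s,t)$ if the sets agree on $I\setminus\{t\}$ and, when $t\in I$, the following hold.

- If $t\in Y$ or $s=u_t$, then $t\in Y^+$.
- If $t\in Y^+\setminus Y$, then $\ell_t\le s\le u_t$.

Legality is a separate condition on each slot. The sequences $\emptyset=Y_0,Y_1,\dots,Y_T$ that are legal on $[1,n]$ correspond exactly to grid completions, with $Y_{in}=X_{s_i}$.

Let $c_{in}(W)=2(s_{i+1}-s_i)\,w_{s_i}(W)$ for $1\le i<m$, and let $c_\theta(W)=0$ for all other $\theta$. Define

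$$e_\theta(I,Y)=\sum_{W\subseteq I,\ W\text{ alive for }Y}c_\theta(W).$$

By (1) and Lemma 5, $\Gamma$ is the first sum in (1) plus the maximum of $\sum_\theta e_\theta([1,n],Y_\theta)$ over legal sequences.

### B. Seams

**Definition 6 (Seam).** A seam is a sequence of pairs $(J_\theta,Z_\theta)$ for $\theta_0\le\theta\le T$, generated as follows. It starts with a window $J$ and a set $Z\subseteq J$ such that either $|Z|=r$, or $|Z|<r$ and $|J|=\tau+1$. At each later step $\theta$, choose $Z^+\subseteq J_{\theta-1}$ such that the transition from $Z_{\theta-1}$ to $Z^+$ is legal on $J_{\theta-1}$.

- If $|Z^+|<2r$, put $J_\theta=J_{\theta-1}$.
- If $|Z^+|=2r$, cut $J_{\theta-1}$ just after the $r$-th element of $Z^+$. Let $J_\theta$ be the part with fewer missing slots, the left part in case of a tie.

In both cases put $Z_\theta=Z^+\cap J_\theta$.

The intervals of a seam are nested, and $|Z_\theta|<2r$ throughout. A set $Y$ *agrees* with the seam at step $\theta$ if $Y\cap J_\theta=Z_\theta$.

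**Lemma 7 (Seams separate and are few).**

*(i) Suppose $Y$ agrees with a seam at step $\theta$. Let $I\supseteq J_\theta$ be an interval, let $I^L$ be its part up to $\max J_\theta$, and let $I^R$ be its part from $\min J_\theta$ on. Then*

$$e_\theta(I,Y)=e_\theta(I^L,Y)+e_\theta(I^R,Y)-e_\theta(J_\theta,Z_\theta). \tag{2}$$

*(ii) There are $n^{O(r\log(\mu+1))}$ seams, and they can be listed in that time.*

*Proof.* (i) At every step, $|Z_\theta|\ge r$ or $|J_\theta|=\tau+1$. So no window that extends beyond both ends of $J_\theta$ is alive for $Y$. Every other window in $I$ lies in $I^L$ or in $I^R$, and it lies in both exactly when it lies in $J_\theta$.

(ii) An observed slot can enter at only one step, and at that step it must enter. A seam is therefore determined by its start $(\theta_0,J,Z)$ and the list of steps at which it adds a missing slot. There are at most $(T+1)n^2(n+1)^r$ starts.

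The initial window has at most $\mu$ missing slots, and each cut at least halves their number. None remains after $\lfloor\log_2\mu\rfloor+1$ cuts. At most $2r$ slots are added up to the first cut, and at most $r$ from one cut to the next. The list thus has at most $r(2+\log_2\mu)$ entries, each at most $T\le4n^2$. A depth-first search over the choices lists all seams. ∎

### C. Exact dynamic programme

Add two dummy seams $K^-$ and $K^+$ with constant intervals $\{0\}$ and $\{n+1\}$ and empty sets. These two slots belong to no window and never enter.

Let $K=(J_\sigma,Z_\sigma)$ and $K'=(J'_\sigma,Z'_\sigma)$ be seams that are defined at step $\theta$, with $J_\theta$ entirely to the left of $J'_\theta$. Their *span* at step $\sigma\ge\theta$ is $I_\sigma=[\min J_\sigma,\max J'_\sigma]$. Spans shrink as $\sigma$ grows, but they always contain the slots between $J_\theta$ and $J'_\theta$.

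A *state* is a tuple $(\theta,K,K',Y)$ in which $Y\subseteq I_\theta$ agrees with both seams and $|Y|\le5r$. A *history* of the state is a sequence of sets $Y_\sigma\subseteq I_\sigma$ for $\theta\le\sigma\le T$ such that

- $Y_\theta=Y$,
- each $Y_\sigma$ agrees with both seams at step $\sigma$, and
- for $\sigma>\theta$, the transition from $Y_{\sigma-1}$ to $Y_\sigma$ is legal on $I_\sigma$ at step $\sigma$.

The later sets of a history may be of any size. Let $D(\theta,K,K',Y)$ be the maximum of $\sum_{\sigma\ge\theta}e_\sigma(I_\sigma,Y_\sigma)$ over histories, or $-\infty$ if there is none. At $\theta=T$ its value is $0$.

If $|Y|=5r$, at least $r+2$ elements of $Y$ lie between the seams, because each seam holds at most $2r-1$. Let $p_0<\dots<p_{r+1}$ be the first $r+2$ of them, and put $J^*=[p_1,\min\{p_r,p_1+\tau\}]$. Then $(J^*,Y\cap J^*)$ is a valid start of a seam. Let $Y^L$ be the part of $Y$ up to $\max J^*$, and let $Y^R$ be its part from $\min J^*$ on.

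**Theorem 8 (Exact worst-case gap).** *Let $\theta<T$. If $|Y|<5r$, then*

$$D(\theta,K,K',Y)=e_\theta(I_\theta,Y)+\max_{Y^+}D(\theta+1,K,K',Y^+), \tag{3}$$

*where $Y^+\subseteq I_{\theta+1}$ ranges over the at most two sets that follow $Y$ legally on $I_{\theta+1}$ and agree with both seams. If $|Y|=5r$, then*

$$D(\theta,K,K',Y)=\max_{K^*}\Bigl[D(\theta,K,K^*,Y^L)+D(\theta,K^*,K',Y^R)-\sum_{\sigma\ge\theta}e_\sigma(J^*_\sigma,Z^*_\sigma)\Bigr], \tag{4}$$

*where $K^*=(J^*_\sigma,Z^*_\sigma)$ ranges over the seams with start $(\theta,J^*,Y\cap J^*)$. Consequently $\Gamma$ can be computed with $n^{O(r\log(\mu+1))}$ arithmetic operations.*

*Proof.* Equation (3) classifies histories by their second set, which has at most $|Y|+1\le5r$ elements.

For (4), let $I^L_\sigma$ be the span of $K$ and $K^*$, and let $I^R_\sigma$ be the span of $K^*$ and $K'$. Their union is $I_\sigma$ and their intersection is $J^*_\sigma$.

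Take a history $(Y_\sigma)$ of the given state. Generate $K^*$ by choosing $Z^+=Y_\sigma\cap J^*_{\sigma-1}$ at every step $\sigma>\theta$. This choice is legal because $J^*_{\sigma-1}\subseteq J^*\subseteq I_\sigma$, and by induction every $Y_\sigma$ agrees with $K^*$. The restrictions of $Y_\sigma$ to $I^L_\sigma$ and $I^R_\sigma$ form histories of the two smaller states. Summing (2) over $\sigma$ shows that the left side of (4) is at most the right side.

Conversely, fix $K^*$ and histories $(Y^L_\sigma)$ and $(Y^R_\sigma)$ of the two smaller states. They coincide on $J^*_\sigma$, so $Y_\sigma=Y^L_\sigma\cup Y^R_\sigma$ restricts to each of them on its span. A slot of $I_\sigma$ lies in $I^L_\sigma\subseteq I^L_{\sigma-1}$ or in $I^R_\sigma\subseteq I^R_{\sigma-1}$, and its transition is legal in the corresponding history. Hence $(Y_\sigma)$ is a history of the given state, and (2) gives the reverse inequality.

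The set $Y^L$ omits $p_{r+1}$ and $Y^R$ omits $p_0$, so both have fewer than $5r$ elements. The table can therefore be filled by decreasing $\theta$ and then increasing $|Y|$. If there are $S$ seams, there are at most $(T+1)(S+2)^2(n+1)^{5r}$ states, and each costs $(S+1)\,n^{O(1)}$ operations. Lemma 7 gives the stated bound. Finally, $\Gamma$ is the first sum in (1) plus $D(0,K^-,K^+,\emptyset)$. ∎

Since $\mu\le\tau+1\le n$, the cost for fixed $r$ is $n^{O(\log(\tau+2))}$, and at most $n^{O(\log n)}$. The next section shows that neither exponent can be improved by more than a constant factor.

## V. Matching Lower Bound

Fix $r\ge2$ and the rank-$r$ distance. In this section $E_s$ sums only over windows with at least $r$ slots. The shorter windows will contribute a constant to $F$.

### A. When a shift detects crowding

Divide the series into $P\ge r$ *blocks* of $3\gamma$ slots. The *core* of a block is its middle third. The *marker* of block $p$ is the last slot of its core, $z_p=(3p-1)\gamma$. A set is *crowded* if some $r$ consecutive blocks contain at least $r$ of its elements.

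**Lemma 9 (Crowding test).** *Suppose $\tau\ge3r\gamma$, $A_s=\{z_1,\dots,z_P\}$ and $B_s=\{z_1+1,\dots,z_P+1\}$. Let $X$ lie in the union of the cores. Then $E_s(X)=\gamma$ if $X$ is not crowded, and $E_s(X)\le0$ if it is. If every core contains at least two elements of $X$, then $E_s(X)=0$.*

*Proof.* For $W=[i,j]$ let $U=|A_s\cap[i,j-1]|$. Since $|B_s\cap W|=|A_s\cap[i-1,j-1]|$, we have

$$w_s(W)=\mathbf 1[U=r-1,\ j\in A_s]-\mathbf 1[U=r-1,\ i-1\in A_s].$$

Put $R=P-r+1$, $z_0=0$ and $z_{P+1}=n$. The first indicator selects the families $\mathcal P_p$ and the second the families $\mathcal N_p$, for $1\le p\le R$, where

$$\mathcal P_p=\{[i,z_{p+r-1}]:z_{p-1}<i\le z_p\},\qquad \mathcal N_p=\{[z_p+1,j]:z_{p+r-1}<j\le z_{p+r}\}.$$

All these intervals have between $r$ and $3r\gamma$ slots. So $E_s(X)$ is the number of alive windows in the $\mathcal P_p$ minus the number in the $\mathcal N_p$.

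Let $\xi_p=1$ if the cores $p,\dots,p+r-1$ hold fewer than $r$ elements of $X$, and let $\xi_p=0$ otherwise. Define $\eta_p$ in the same way for the cores $p+1,\dots,p+r-1$. Then $\eta_p\ge\xi_p$, and $\eta_p\ge\xi_{p+1}$ for $p<R$.

In $\mathcal P_p$, the windows that start before core $p$ are alive exactly when $\xi_p=1$. There are $2\gamma$ of them, or $\gamma$ when $p=1$. The $\gamma$ windows that start inside core $p$ can be alive only when $\eta_p=1$.

In $\mathcal N_p$ with $p<R$, the $2\gamma$ windows that end before core $p+r$ are alive exactly when $\eta_p=1$. The $\gamma$ windows that end inside that core are alive whenever $\xi_{p+1}=1$. The family $\mathcal N_R$ has $\gamma$ windows, which are alive exactly when $\eta_R=1$. Therefore

$$\frac{E_s(X)}{\gamma}\le\Bigl(2\sum_{p=1}^R\xi_p-\xi_1+\sum_{p=1}^R\eta_p\Bigr)-\Bigl(2\sum_{p=1}^{R-1}\eta_p+\sum_{p=2}^R\xi_p+\eta_R\Bigr)=\sum_{p=1}^R\xi_p-\sum_{p=1}^{R-1}\eta_p.$$

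If $X$ is not crowded, all these windows are alive, the inequality is an equality, and the right side is $1$. If $X$ is crowded, choose $p^*$ with $\xi_{p^*}=0$. Using $\eta_p\ge\xi_p$ for $p<p^*$ and $\eta_p\ge\xi_{p+1}$ for $p\ge p^*$ bounds the right side by $\xi_{p^*}=0$.

For the last claim, every window in these families contains $r-1$ whole cores. It then holds at least $2(r-1)\ge r$ elements of $X$ and is not alive. ∎

One crowded place thus removes the reward for the whole series. This lets distant slots act on a common variable.

### B. Cliques as clauses

Let $G$ be a graph on $\{1,\dots,N\}$ with $N\ge2$, let $k\ge2$, and put $L=2k$. For variables $y_1,\dots,y_L\in\{0,\dots,N\}$ take the clauses

$$(y_{2i-1}\le p-1)\vee(y_{2i}\le N+1-p)$$

for $1\le i\le k$ and $2\le p\le N$. Also take the clauses

$$(y_{2i-1}\le p-1)\vee(y_{2i}\le N-p)\vee(y_{2j-1}\le q-1)\vee(y_{2j}\le N-q)$$

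for $1\le i<j\le k$ and all ordered pairs $(p,q)$ of equal or nonadjacent vertices. Their number $M$ satisfies $2\le M\le kN+k^2N^2$. Every literal has the form $y_h\le c$ with $0\le c<N$, so $y=0$ satisfies all clauses. Let $\mathrm{OPT}$ be the largest value of $\sum_hy_h$ over satisfying assignments.

**Lemma 10 (Clique encoding, after [7]).** *We have $\mathrm{OPT}\le k(N+1)$, with equality exactly when $G$ has a $k$-clique.*

*Proof.* The first family says that $y_{2i-1}+y_{2i}\le N+1$ for each $i$. If all these are equalities, each $y_{2i-1}$ is a vertex, and a clause of the second family fails exactly when $y_{2i-1}=p$ and $y_{2j-1}=q$. ∎

### C. The construction

**Scales.** Put

$$\kappa=6r(r+2)+1,\qquad \gamma_h=3\kappa^{L+1-h}\quad(0\le h\le L+1),\qquad n=3\gamma_0\bigl((r-1)M+1\bigr).$$

Take any $\tau$ with $3r\gamma_0\le\tau\le n-1$, a nonempty range because $M\ge2$. Scale $h$ divides the series into *$h$-blocks* of $3\gamma_h$ slots, with cores and markers as above. Since $\kappa\equiv1\pmod3$, a marker of scale $h$ is also a marker of scale $h+1$. Since $\kappa$ and $\gamma_h$ are odd, each $h$-block has a central slot, which is also the centre of an $(h+1)$-block.

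For $h\le L$, the *seats* of an $h$-block with centre $o$ are the slots $o+3ir\gamma_{h+1}$, numbered by $i=0,\dots,r+2$. Let $\Sigma_h$ be the set of all seats of scale $h$. We use four facts.

- **S1.** Each slot of $\Sigma_h$ is the centre of an $(h+1)$-block. So $\Sigma_h\subseteq\Sigma_{h+1}$ for $h<L$, and a seat with $i\ge1$ is not a seat of any coarser scale.
- **S2.** The set $\Sigma_h$ lies in the cores of scale $h$, because $3r(r+2)\gamma_{h+1}=(\gamma_h-\gamma_{h+1})/2$.
- **S3.** Slots of $\Sigma_h$ are at least $3r\gamma_{h+1}$ apart. So any $r$ consecutive $(h+1)$-blocks contain at most one of them.
- **S4.** The blocks of scale $L+1$ have nine slots. Seats occupy only the fifth position, markers only the sixth, and their successors only the seventh.

**Layers.** Put $\lambda_0=0$, $\lambda_1=LN\gamma_0$ and $\lambda_{h+1}=\lambda_h+N\kappa^h$ for $1\le h\le L$. Write $\top=\lambda_{L+1}$. *Layer $h$* is the range of values $[\lambda_h,\lambda_{h+1})$.

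**Candidates.** If $t$ is a marker of some scale in $\{1,\dots,L\}$, let $h$ be the least such scale and set $a_t=b_{t+1}=\lambda_h$. Then reset $b_{t+1}$ to $0$ for the markers $t$ of scale $0$. All other entries are $\top$.

In layer $0$, the set $A_s$ is empty and $B_s$ consists of the successors of the markers of scale $0$. In layer $h\ge1$, the two sets are those of Lemma 9 at scale $h$.

**Query.** Every slot is observed with value $\top$, with the following exceptions.

1. Clause $j$ owns the $0$-block numbered $(r-1)j+1$. Its seats $0,\dots,r-2$ are observed with value $0$. Each literal of the clause receives one of the four remaining seats, called its *probe*, with interval $[0,\top]$.
2. For $1\le h\le L$, seats $1$ and $2$ of every $h$-block are *gates* with interval $[\lambda_h,\lambda_{h+1}]$.
3. The probe of a literal $y_h\le c$ is the centre of an $h$-block. Seats $3,\dots,r+1$ of that block are its $r-1$ *companions*. They are observed with value $\lambda_h+c\kappa^h$.

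By S1 these assignments do not conflict. For every completion and every $s$ in layer $h$ we have $X_s\subseteq\Sigma_h$. By S2, Lemma 9 applies throughout the layers $1,\dots,L$.

A window with $2\le|W|<r$ uses its maximum, which is $\top$ for both candidates by S4. A single slot with $a_t\ne b_t$ is observed, again by S4. The short windows thus contribute a constant, and (1) becomes

$$F(x)=C+2\Phi(x),\qquad\Phi(x)=\int_0^\top E_s(X_s)\,ds,$$

for an integer $C$ that is computable in time polynomial in $n$.

**Lemma 11 (Value of the construction).** *We have $\max_{x\in\mathcal Q}\Phi(x)=\gamma_0\,\mathrm{OPT}$.*

*Proof.* In layer $0$, the value $E_s(X_s)$ is minus the number of alive windows that contain at least $r$ elements of $B_s$. The minimal windows with $r$ such elements are $[z_p+1,z_{p+r-1}+1]$ at scale $0$. Each contains $r-1$ consecutive cores and meets no other core. Exactly one of those cores belongs to a clause, and every clause occurs in this way. Hence $E_s(X_s)=0$ if every clause has a probe in $X_s$, and $E_s(X_s)\le-1$ otherwise.

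For the upper bound, fix a completion. By Lemma 9, layer $h\ge1$ contributes at most $N\kappa^h\gamma_h=N\gamma_0$. If all probes of some clause have value at least $\lambda_1$, then $\Phi\le-\lambda_1+LN\gamma_0=0$.

Otherwise choose in each clause a probe with value below $\lambda_1$. Let $y_h$ be the least $c$ among the chosen literals $y_h\le c$, or $N$ if there is none. This assignment satisfies all clauses. At every level $s\ge\lambda_h+y_h\kappa^h$ of layer $h$, a chosen probe and its $r-1$ companions lie in $X_s$ and in one $h$-block. The set $X_s$ is then crowded. So layer $h$ contributes at most $y_h\kappa^h\gamma_h=\gamma_0y_h$, and layer $0$ contributes at most $0$. This gives $\Phi\le\gamma_0\,\mathrm{OPT}$.

For the lower bound, take a satisfying assignment $y$. In each clause, set the probe of one true literal to $0$ and the other probes to $\top$. Set all gates of scale $h$ to $\lambda_h+y_h\kappa^h$. Layer $0$ contributes $0$.

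Let $s$ lie in layer $h\ge1$ and below the value of its gates. Then $X_s$ consists of slots of $\Sigma_{h-1}$ and of companions of literals $y_h\le c$ with $c<y_h$. Such a literal is false, so its probe is not in $X_s$. By S3, any $r$ consecutive $h$-blocks contain at most one block whose centre is in $\Sigma_{h-1}$, and only that block can meet $X_s$. It contributes at most its centre or at most $r-1$ companions, never both. Hence $X_s$ is not crowded and $E_s(X_s)=\gamma_h$.

From the value of the gates to the end of the layer, every core contains two gates of $X_s$, so $E_s(X_s)=0$. Layer $h$ therefore contributes exactly $\gamma_0y_h$. ∎

### D. The bound

We use two consequences of ETH. Three-colourability of $\nu$-vertex graphs cannot be decided in $2^{o(\nu)}$ time [8]. The existence of a $k$-clique in an $N$-vertex graph cannot be decided in $f(k)N^{o(k)}$ time for any computable $f$ [9].

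**Theorem 12 (Matching lower bound).** *Fix $r\ge2$ and assume ETH. Stability under the rank-$r$ distance cannot be decided*

*(i) in $n^{o(\log n)}$ time, even at the full band, or*

*(ii) in $f(\tau)\,n^{o(\log\tau)}$ time for any computable $f$.*

*Both statements hold for integer inputs of $O(\log n)$ bits with $\Gamma\ne0$. Under ETH the problem is neither in P nor coNP-hard.*

*Proof.* We first move the decision threshold to zero. Lowering one smallest entry of a series changes no statistic of rank at least two, so it affects only one singleton window. At the smallest entries of $a$ and $b$ the query is observed with value $\top$.

Put $\delta=C+(2k(N+1)-1)\gamma_0$. If $\delta\ge0$, lower a smallest entry of $b$ by $\delta$. Otherwise lower a smallest entry of $a$ by $-\delta$. In both cases $F$ is replaced by $F-\delta$. By Lemmas 10 and 11, now $\Gamma=\gamma_0$ if $G$ has a $k$-clique and $\Gamma\le-\gamma_0$ otherwise. The instance has length $n=2^{O(k)}N^2$, its entries are polynomially bounded in $n$, and it is built in time polynomial in $n$.

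For (ii), take $\tau=3r\gamma_0=2^{\Theta(k)}$. The assumed algorithm would decide the clique problem in $f'(k)N^{o(k)}$ time for a computable $f'$.

For (i), take a graph on $\nu$ vertices and split its vertices into $k=\lceil\sqrt\nu\rceil$ groups of size at most $k$. Let the vertices of $G$ be the proper three-colourings of single groups. Join two of them if they belong to different groups and their union is proper. Then $N\le k3^k$, and $G$ has a $k$-clique exactly when the given graph is three-colourable. At the full band the construction has $n=2^{\Theta(k)}$, so $n^{o(\log n)}=2^{o(\nu)}$.

Statement (i) excludes membership in P. If the problem were coNP-hard, Theorem 8 would decide satisfiability in quasi-polynomial time, contrary to ETH. ∎

## VI. Medians and Quantiles

When the rank grows in proportion to the window, high readings can offset low ones. A window with many low readings can then be alive again after it is extended, and a single threshold is enough for hardness.

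**Theorem 13 (Quantiles).** *For every fixed rational $\pi\in(0,1)$, stability under the $\pi$-quantile distance is coNP-complete. Hardness holds at the full band when the candidates and the observed values are binary and every missing slot has interval $[0,1]$.*

*Proof.* By Lemma 5 an unstable pair has a grid completion as a witness, so the problem is in coNP. For binary instances the same lemma lets us consider only binary completions.

Write $\pi=P/Q$ with positive integers $P<Q$. Associate with a binary series $x$ the walk $H_x$ that starts at $H_x(0)=0$, rises by $P$ at each one and falls by $Q-P$ at each zero. The window $W=[i+1,j]$ has statistic $1$ exactly when it has fewer than $\pi|W|$ zeros. Equivalently,

$$q_x([i+1,j])=\mathbf 1[H_x(j)>H_x(i)]. \tag{5}$$

It is NP-complete to decide whether a digraph has an acyclic subgraph with at least $K$ arcs [10]. Take an instance with $N$ vertices, none of them isolated, and arcs numbered $1,\dots,M$. Adding a loop increases $M$ only. Adding an arc on two new vertices increases both $M$ and the optimum by one, and we increase $K$ with it. We may therefore assume $M=2K-1$.

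Put $\Delta=Q^2$ and $\Lambda=(2M+2N+1)\Delta$. Let $L$ be the least multiple of $Q$ above $4M(2M\Lambda+1)$. We use two kinds of pieces.

- A *plateau* consists of $L/Q$ copies of the word $1^{Q-P}0^P$. If the walk enters at height $g$, called the base, it stays in $[g,g+\Delta)$ and leaves at height $g$.
- A *ramp* has $\Lambda$ slots. With $c$ zeros it changes the height by $P\Lambda-Qc$, so it can realise every multiple of $Q$ in $[-\Lambda,\Lambda]$.

Each arc has a tail plateau and a head plateau. List the $2M$ plateaus so that those at the same vertex are consecutive, and put a ramp before each. Then $n=2M(L+\Lambda)\le4ML$. The two candidates and the query differ only on the ramps.

In $a$, give the tail plateau of arc $e$ the base $(2e+1)\Delta$ and its head plateau the base $2e\Delta$. In $b$, exchange these two bases. In the query, the ramp before the first plateau of each vertex is missing. The other ramps are observed and chosen so that, for every completion, each vertex $v$ has a number $g_v$ with its head plateaus at base $g_v$ and its tail plateaus at base $g_v+\Delta$. The missing ramps can realise any choice of the $g_v$ from $\{2\Delta,4\Delta,\dots,2N\Delta\}$.

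Index the windows by the pairs $i<j$ of (5). At most $(2M\Lambda+1)n<L^2$ pairs have an index outside the plateaus, and each contributes at most $1$ to $F$ in absolute value. If $i$ and $j$ lie in the same plateau, or in plateaus of different arcs, then $a$ and $b$ have the same statistic and the contribution is $0$.

There remain $L^2$ pairs for each arc $(u,v)$, with one index in each of its plateaus. Whichever plateau comes first, (5) shows that such a pair contributes $+1$ if $H_x$ is strictly higher at the head index and $-1$ if it is strictly lower there. The arc thus contributes $L^2$ if $g_v\ge g_u+2\Delta$ and $-L^2$ if $g_v\le g_u$. In all cases its contribution lies in $[-L^2,L^2]$.

If some $K$ arcs are acyclic, assign the values $2\Delta,\dots,2N\Delta$ in a topological order for them. The arcs contribute at least $(2K-M)L^2=L^2$, so $F>0$. Otherwise, for every completion, the arcs with $g_v>g_u$ are acyclic and number at most $K-1$. The arcs then contribute at most $(2K-2-M)L^2=-L^2$, so $F<0$. The pair is stable exactly when the digraph is a no-instance. ∎

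## VII. Limitations and Conclusion

Exact certification is polynomial for window minima, takes $n^{\Theta(\log n)}$ time under ETH for every fixed higher rank, and is coNP-complete for medians. Ignoring a single reading per window already rules out a polynomial algorithm under ETH. The optimal exponent for a fixed rank $r\ge2$ is logarithmic in the band width.

These are worst-case results, and we report no experiments. The exponent in Theorem 8 has a large constant, so the programme classifies the problem but is not a practical tool. The lower bound is tight for each fixed $r$, but we do not show that the factor $r$ in the exponent is necessary. It also gives different intervals to different missing slots, whereas Theorem 13 uses one common interval. The dependence on $r$, and the complexity of fixed ranks when all missing slots share one interval, remain open.
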